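\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Prediction Breakdown Point of Robust Support Vector Machine:\\ When One Outlier Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust $(\nu,\mu)$-SVM discards a fraction $\mu$ of the training samples. Kanamori, Fujiwara and Takeda gave conditions under which its decision function stays bounded when a fraction $\mu$ of the data is replaced by outliers. We determine how far this guarantee extends from the size of the decision function to its sign. For bounded kernels and data with margin $\gamma$, we find a critical margin, explicit in $\nu$ and $\mu$ up to absolute constants. Below it, there are arbitrarily large datasets on which one correctly labeled outlier reverses the prediction at almost any prescribed sample. This happens for the linear and Gaussian kernels, inside the recommended parameter region, and on data for which the ordinary $\nu$-SVM withstands a constant fraction of outliers. Above the critical margin, the worst-case breakdown point of the predictions has the exact order $(\nu-\mu)\gamma^2$, so discarding samples never improves its order. The guarantee rests on a dimension-free covering bound, with an exponent of optimal order, for the SVM solutions obtainable by deleting samples.
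\end{abstract}

\section{Introduction}
\label{sec:intro}
The support vector machine (SVM) builds its classifier from the training samples with the smallest margins, and outliers tend to be among them. A natural remedy is to let the learning algorithm discard some samples \cite{xu06}. Applied to $\nu$-SVM \cite{scholkopf00}, this gives the robust $(\nu,\mu)$-SVM of Kanamori, Fujiwara and Takeda \cite{kft14}, in which a fraction $\mu$ of the data is discarded.

These authors analyzed the method through the finite-sample breakdown point \cite{donoho83}. Let $r$ be the fraction of the less frequent label. They proved that, if the kernel is bounded and
\begin{align}
\label{eqn:key}
0<\mu<r/2,\qquad 0<\nu-\mu<2(r-2\mu),
\end{align}
then the decision function is uniformly bounded over all replacements of a fraction $\mu$ of the samples. They proposed to search for the learning parameters within \eqref{eqn:key}. Later work extended such guarantees to local optima and to other hinge-loss methods \cite{kft17}.

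A classifier is used only through the sign of its decision function. It is therefore natural to ask whether the guarantee can be improved to one for the signs. Call a clean sample \emph{vulnerable} if some admissible contamination causes it to be misclassified. We say that the predictions break down when at least half of the samples are vulnerable.

We answer the question for kernels bounded by one and data with margin $\gamma$. The answer involves two functions of the learning parameters,
\begin{align}
\label{eqn:theta}
\theta=\min\Big\{1,\frac{2\mu}{\nu-\mu}\Big\},\qquad
\Lambda=\frac{\nu+\mu}{\min\{2\mu,\,\nu-\mu\}}\geq2 .
\end{align}
Suppose that the labels are balanced, $\nu\leq1/10$, and the outlier ratio is at most a small multiple of $(\nu-\mu)\gamma^2$. If $\theta$ is small compared with $\gamma^2$, then at most a fraction $2\nu$ of the samples is vulnerable. If $\theta$ is large compared with $\gamma^2$, then the worst-case vulnerable fraction is of order
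\begin{align}
\label{eqn:law}
\min\big\{1,\ \nu\Lambda^{\Theta(\theta^2/\gamma^4)}\big\}.
\end{align}
Our main result is the lower bound in \eqref{eqn:law}, which needs only \emph{one} outlier. In the example, the solution on the clean data is unique and makes no training error. Moving one input inside the convex hull of its own class makes the new solution, which is again unique, misclassify the prescribed sample. A second example shows that an outlier ratio of order $(\nu-\mu)\gamma^2$ breaks the predictions for every $\mu$, even if $\mu$ is much larger than that ratio.

Several earlier studies are related to ours. Breakdown points have been defined for the direction of a classifier \cite{zhao18}, and for finite deviations of estimators and decisions of tests \cite{ke26}. Vulnerability is the criterion of instance-targeted poisoning \cite{blum21,gao21,hanneke22}. Its optimal rate over all learning algorithms is known for realizable data \cite{hanneke22}, and errors of non-negligible probability can be amplified by replacing about $\sqrt m$ of $m$ samples \cite{mahloujifar19}. The closest result is due to Blum, Hanneke, Qian and Shao \cite{blum21}. They showed that hard-margin SVM can be attacked by one correctly labeled point unless the sample size is exponential in the dimension. That weakness is removed by a soft margin (Theorem~\ref{thm:upper}(i) below). In our linear example the margin is soft, the dimension is fixed, and the sample size tends to infinity. The weakness is created by the discarding step itself. Biggio et al.~\cite{biggio14} raised the question of how SVMs with bounded losses behave under poisoning, and our results address its counterpart for the trimmed hinge loss.

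Section~\ref{sec:svm} reviews the learning method. Section~\ref{sec:breakdown} presents the guarantees, the examples and their consequences for the learning parameters. Section~\ref{sec:asymptotic} treats random samples, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the Appendix.

We write $[m]=\{1,\ldots,m\}$ and $[z]_+=\max\{z,0\}$. The coordinate vectors are $e_l$, and $1_J$ is the indicator vector of a set $J$. Datasets may contain repeated samples. Logarithms are natural. The numerical constants have not been optimized.

\section{Brief Review of Robust $(\nu,\mu)$-SVM}
\label{sec:svm}
\subsection{Learning Problem}
Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\leq1$ on the input space. Examples are the Gaussian kernel and the linear kernel on the unit ball. For a dataset $D=\{(x_i,y_i):i\in[m]\}$ with $y_i=\pm1$, put $z_i=y_ik(\cdot,x_i)$. We say that $D$ \emph{has margin} $\gamma>0$ if $y_i(f(x_i)+b)\geq\gamma$ for all $i$, for some $b\in\Rbb$ and some $f\in\mathcal H$ with $\|f\|=1$.

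Let $0\leq\mu<\nu<1$. We assume throughout that
\begin{align*}
q=\mu m,\qquad h=(\nu-\mu)m/2
\end{align*}
are integers. Thus $\theta=\min\{1,q/h\}$ and, for $\mu>0$, $\Lambda=(h+q)/\min\{h,q\}$. Let $E_\mu$ be the set of $\eta\in\{0,1\}^m$ with at most $q$ zeros. Sample $i$ is \emph{kept} if $\eta_i=1$ and \emph{removed} otherwise. Robust $(\nu,\mu)$-SVM solves
\begin{align}
\label{eqn:primal}
\min_{f\in\mathcal H,\ b,\rho\in\Rbb,\ \eta\in E_\mu}\
\frac12\|f\|^2-2\rho+\frac1h\sum_{i=1}^m\eta_i\big[\rho-y_i(f(x_i)+b)\big]_+
\end{align}
and predicts with the sign of $g=f+b$. This is the problem of \cite{kft14} with $(f,b,\rho)$ multiplied by $m/h$, which does not affect the predictions. The case $\mu=0$ is the ordinary $\nu$-SVM. We call $yg(x)$ the margin of the sample $(x,y)$ under $g$.

\subsection{Dual Problem}
The difference of the reduced convex hulls of the kept samples is
\begin{align*}
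\mathcal V_\eta[D]=\Big\{\sum_{i=1}^m\alpha_iz_i\,:\,0\leq\alpha_i\leq\frac{\eta_i}{h},\
\sum_{i:y_i=+1}\alpha_i=\sum_{i:y_i=-1}\alpha_i=1\Big\}.
\end{align*}
It is non-empty when at least $h$ samples of each label are kept. Its element $f_\eta$ of minimum norm is characterized by
\begin{align}
\label{eqn:projection}
\langle f_\eta,u\rangle\geq\|f_\eta\|^2\qquad\text{for all }u\in\mathcal V_\eta[D].
\end{align}
We use the duality of \cite{crisp00,kft14} in the following form.

\begin{lemma}
\label{lem:dual}
Fix an $\eta$ that keeps at least $h$ samples of each label. Then $(f,b,\rho)$ minimizes the objective in \eqref{eqn:primal} if and only if $f=f_\eta$ and, for each label, at most $h$ kept samples have margin less than $\rho$ and at least $h$ have margin at most $\rho$. The minimum is $-\|f_\eta\|^2/2$, and every minimizer satisfies $2\rho\geq\|f_\eta\|^2$.
\end{lemma}

A proof is included in Appendix~\ref{app:dual}. By the lemma, the optimal indicators are those that maximize $\|f_\eta\|$.

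\section{Breakdown Point of the Predictions}
\label{sec:breakdown}
\subsection{Vulnerable Samples}
Let $\mathcal D_\kappa$ be the family of datasets obtained from $D$ by replacing at most $\kappa$ samples. A labeled point $(x,y)$ is \emph{$\kappa$-vulnerable} at $D$ if, for some $D'\in\mathcal D_\kappa$, problem \eqref{eqn:primal} has no solution or has a solution with $yg(x)\leq0$. Let $V_\kappa(D)$ be the fraction of the samples of $D$ that are $\kappa$-vulnerable. The \emph{prediction breakdown point} is
\begin{align*}
\varepsilon^*_{\rm pr}(D)=\max\{\kappa/m\,:\,V_\kappa(D)<1/2\},\qquad \max\emptyset=0 .
\end{align*}
The contamination may depend on the sample. Thus $V_\kappa$ measures how many individual predictions cannot be guaranteed. It can be close to one even if each contaminated classifier has a small overall error.

We begin with the guarantee.

\begin{theorem}
\label{thm:upper}
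Let $D$ have margin $\gamma$ and label ratio $r$, and suppose that
\begin{align*}
\frac{\kappa}{m}\leq\min\Big\{\frac{(\nu-\mu)\gamma^2}{32},\ r-\frac{\nu+\mu}{2}\Big\}.
\end{align*}
\begin{description}
\item[{\rm(i)}] If $\theta\leq\gamma^2/4$, in particular if $\mu=0$, then $V_\kappa(D)\leq2\nu$.
\item[{\rm(ii)}] For every $\mu>0$, we have $V_\kappa(D)\leq6\nu\Lambda^{2400\,\theta^2/\gamma^4}$.
\end{description}
Both bounds remain true if ``solution'' means a minimizer for an arbitrary fixed $\eta\in E_\mu$. Hence they cover all local optima.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (i) uses the familiar stability of strongly convex problems \cite{bousquet02}. For part (ii), we need to know how many essentially different classifiers can be produced by deleting samples.

\begin{theorem}
\label{thm:cover}
Let $\mu>0$ and $0<\delta\leq1$, and suppose that each label occurs at least $h+q$ times in $D$. A subset of $\{f_\eta:\eta\in E_\mu\}$ with pairwise distances greater than $\delta$ has at most
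\begin{align*}
3\Lambda^{600\,\theta^2/\delta^2}
\end{align*}
elements. Conversely, for rational $0<\mu<\nu\leq1/5$ and $\delta\leq\theta/1000$, there are datasets with such a subset of size at least $\Lambda^{\theta^2/(10^4\delta^2)}$, consisting of global optima of \eqref{eqn:primal}.
\end{theorem}

The proof is in Appendices~\ref{app:cover} and~\ref{app:one}. The bound depends on the learning parameters only through $\mu/\nu$, and it involves neither the sample size nor the dimension. The idea of describing a vector by a few random samples is Maurey's \cite{pisier81}, and the iteration we use is a stochastic subgradient method as in \cite{pegasos11}. A direct application of Maurey's argument draws from all $m$ samples. We draw only from the samples that currently have the smallest margins. When $q<h$, we draw from the omitted ones among them, and only in a fraction $\theta^2$ of the steps. These two changes give the optimal order of the exponent.

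\subsection{Breakdown by a Single Outlier}
The next theorem is our main result. Its datasets satisfy \eqref{eqn:key}, because $r=1/2$ and $\nu\leq1/5$.

\begin{theorem}
\label{thm:one}
Let $0<\mu<\nu\leq1/5$ be rational, and let $\theta\geq10^4\gamma^2$. There are integers $d$ and $m_0$ with the following property for the linear kernel on the unit ball of $\Rbb^{1+d}$. For every multiple $m$ of $m_0$, there is a dataset $D$ of size $m$, with $r=1/2$ and margin $\gamma$, such that:
\begin{description}
\item[{\rm(i)}] The optimal decision function for $D$ is unique and classifies all of $D$ correctly.
\item[{\rm(ii)}] We have
\begin{align}
\label{eqn:lower}
V_1(D)\geq\min\Big\{1-5\nu,\ \nu\Lambda^{\theta^2/(4\cdot10^6\gamma^4)}\Big\}.
\end{align}
Each sample counted here has a strictly negative margin under the unique optimal decision function of some $D'\in\mathcal D_1$.
\end{description}
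Each such $D'$ is obtained by moving one positive input within the convex hull of the other positive inputs.
\end{theorem}

The proof is in Appendix~\ref{app:one}. The positive samples nearest to the boundary are placed at the vertices of a simplex. The ordinary SVM can average over all vertices. Robust SVM increases the distance between the two classes by removing many vertices, and this tilts the hyperplane. We arrange that exponentially many tilts are equally good, and that each tilt misclassifies its own small group of samples. One further sample decides which tilt is chosen.

The same mechanism works for the Gaussian kernel.

\begin{theorem}
\label{thm:gauss}
Under the assumptions of Theorem~\ref{thm:one}, let $m$ be a sufficiently large multiple of $m_0$. For the kernel $\exp(-\|x-x'\|^2/2)$ on a Euclidean space of suitable dimension, there is a dataset of size $m$, with $r=1/2$ and margin $\gamma/2$, that satisfies {\rm(i)} and {\rm(ii)}.
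\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Here the dimension grows with $m$. By Theorem~\ref{thm:upper}(i), the ordinary $\nu$-SVM has $V_\kappa\leq2\nu$ on the datasets of both theorems, for $\kappa$ up to a constant multiple of $\nu\gamma^2m$.

The outlier ratio allowed in Theorem~\ref{thm:upper} is also of the optimal order, whatever the value of $\mu$.

\begin{theorem}
\label{thm:many}
Let $0\leq\mu<\nu\leq1/5$ and $\gamma\leq1/20$, and let $m$ be even. For the linear kernel on the unit ball of $\Rbb^{1+m}$, there is a dataset of size $m$, with $r=1/2$ and margin $\gamma$, such that
\begin{align*}
V_\kappa(D)\geq1-3\nu\qquad\text{for }\ \kappa=\lceil192(\nu-\mu)\gamma^2m\rceil .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:many}. In this example the method removes $\mu m$ clean samples and keeps every outlier.

\subsection{Acceptable Region for Learning Parameters}
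Take the infimum of $\varepsilon^*_{\rm pr}(D)$ over all kernels bounded by one and all datasets of size $m$ with $r=1/2$ and margin $\gamma$. Let $\varepsilon^*(\nu,\mu,\gamma)$ be its lower limit as $m\to\infty$ through the admissible sizes. Define the critical margin by
\begin{align*}
\gamma_c=\theta^{1/2}\min\Big\{1,\frac{\log\Lambda}{\log(1/\nu)}\Big\}^{1/4},
\end{align*}
with $\gamma_c=0$ when $\mu=0$.

\begin{corollary}
\label{cor:phase}
Let $0\leq\mu<\nu\leq1/10$ be rational, and let $0<\gamma\leq1/20$.
\begin{description}
\item[Large margin:] If $\gamma\geq12\gamma_c$, then
$(\nu-\mu)\gamma^2/32\leq\varepsilon^*(\nu,\mu,\gamma)\leq192(\nu-\mu)\gamma^2$.
\item[Small margin:] If $\gamma\leq\gamma_c/100$, then $\varepsilon^*(\nu,\mu,\gamma)=0$.
\end{description}
\end{corollary}

The proof is in Appendix~\ref{app:phase}. Condition \eqref{eqn:key} bounds $\nu-\mu$ from above, and it is interpreted in \cite{kft14} as favoring few support vectors when outliers are frequent. Reliable predictions require a bound from below as well. For an outlier ratio $\varepsilon\leq\mu$, Theorem~\ref{thm:upper}(i) applies in the region
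\begin{align*}
\frac{\max\{8\mu,\,32\varepsilon\}}{\gamma^2}\ \leq\ \nu-\mu\ <\ 2(r-2\mu).
\end{align*}
Theorem~\ref{thm:many} shows that the term $\varepsilon/\gamma^2$ is necessary. Theorem~\ref{thm:one} shows the same for $\mu/\gamma^2$, apart from the relaxation described by $\gamma_c$.

Separability is not essential for the guarantee. Its proof uses the margin only through the inequality $\|u\|\geq2\gamma$ for $u\in\mathcal V_{\mathbf 1}[D]$, where $\mathbf 1$ is the indicator that keeps every sample. The best such $\gamma$ is the value of a convex problem.

\section{Asymptotic Properties}
\label{sec:asymptotic}
The results carry over to random data and new test points. Let $D$ consist of $m$ i.i.d.\ samples from a distribution $P$. Let $A_{m,\kappa}(P)$ be the probability that an independent sample from $P$ is $\kappa$-vulnerable at $D$. This is the adversarial risk of \cite{hanneke22}.

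If the test sample is $\kappa$-vulnerable at $D$, then it is $(\kappa+1)$-vulnerable at the dataset in which it replaces the first training sample. That dataset is again i.i.d., so exchangeability gives
\begin{align*}
A_{m,\kappa}(P)\leq\Ebb[V_{\kappa+1}(D)].
\end{align*}
Suppose that $P$ has margin $\gamma$ and equally likely labels, that $\nu\leq1/5$, and that $\kappa+1\leq(\nu-\mu)\gamma^2m/32$. The label ratio tends to $1/2$ in probability. Hence the bounds of Theorem~\ref{thm:upper} hold for $A_{m,\kappa}(P)$ up to $o(1)$. In particular, for a small outlier ratio $\varepsilon$, the ordinary $\nu$-SVM with $\nu$ of order $\varepsilon/\gamma^2$ has limiting risk $O(\varepsilon/\gamma^2)$. For comparison, the optimal risk for a non-trivial class of VC dimension $n$ is of order $\varepsilon n$ \cite{hanneke22}, and $\lfloor\gamma^{-2}\rfloor$ orthonormal inputs are shattered with margin $\gamma$.

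For the lower bound, let $P$ be the empirical distribution of the dataset $D_0$ in Appendix~\ref{app:one}. It has finite support and does not depend on $m$. A random dataset from $P$ differs from $D_0$ in $O_p(\sqrt m)$ samples, and each contaminated dataset in Theorem~\ref{thm:one} differs from $D_0$ in one sample. Therefore, if $\kappa/\sqrt m\to\infty$ along the multiples of $m_0$, then $\liminf A_{m,\kappa}(P)$ is at least the right-hand side of \eqref{eqn:lower}. Thus, for one fixed distribution, a vanishing outlier ratio attains \eqref{eqn:law}.

\section{Concluding Remarks}
\label{sec:conclusion}
The boundedness guarantee for robust $(\nu,\mu)$-SVM holds up to the outlier ratio $\mu$. The corresponding guarantee for individual predictions holds only up to the order $(\nu-\mu)\gamma^2$, and only above a critical margin. Below that margin, one outlier suffices. This is compatible with the benefit of trimming for the overall error, since the outlier decides where the errors fall rather than how many there are.

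Our results concern the worst case, and the constants in the upper and lower bounds are far apart. The examples concern global optima, as do the breakdown theorems of \cite{kft14}. We have not determined whether one outlier can steer a local method, such as the DC algorithm with a given initialization, in the same way.

\appendix

\section{Derivation of the Dual Problem}
\label{app:dual}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $\tau_y=\rho-yb$ for $y=\pm1$. The objective equals
\begin{align*}
\frac12\|f\|^2+\sum_{y=\pm1}\Big(-\tau_y+\frac1h\sum_{i:y_i=y}\eta_i\big[\tau_y-\langle f,z_i\rangle\big]_+\Big).
\end{align*}
Each bracket is convex in $\tau_y$, and its one-sided derivatives give the stated counting conditions. Its minimum is $-L_y(f)$, where $L_y(f)$ is the mean of the $h$ smallest values of $\langle f,z_i\rangle$ over the kept samples of label $y$. Every minimizer satisfies $\tau_y\geq L_y(f)$. It remains to minimize
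\begin{align*}
\Phi(f)=\frac12\|f\|^2-L_{+1}(f)-L_{-1}(f)=\frac12\|f\|^2-\min_{u\in\mathcal V_\eta[D]}\langle f,u\rangle .
\end{align*}
By \eqref{eqn:projection}, $L_{+1}(f_\eta)+L_{-1}(f_\eta)=\|f_\eta\|^2$. Hence $\Phi(f_\eta)=-\|f_\eta\|^2/2$. Taking $u=f_\eta$ gives
\begin{align}
\label{eqn:growth}
\Phi(f)\geq\Phi(f_\eta)+\frac12\|f-f_\eta\|^2 ,
\end{align}
so $f_\eta$ is the unique minimizer. Finally, $2\rho=\tau_{+1}+\tau_{-1}\geq\|f_\eta\|^2$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{lemma}
\label{lem:stable}
Consider two collections of kept samples, each with at least $h$ samples of each label. If one is obtained from the other by $t$ insertions and deletions in total, then their minimum norm elements satisfy $\|f-f'\|\leq2t/h$.
\end{lemma}
\begin{proof}
Perform the insertions first. Inserting a vector $z$ of label $y$ changes $hL_y(v)$ by $\min\{0,\langle v,z\rangle-o(v)\}$, where $o(v)$ is the $h$-th smallest value before the insertion. This is a $2$-Lipschitz function of $v$. A deletion is the reverse operation. Hence the difference of the two objectives $\Phi$ and $\Phi'$ is $(2t/h)$-Lipschitz. Adding \eqref{eqn:growth} for the two problems gives
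\begin{align*}
\|f-f'\|^2\leq(\Phi-\Phi')(f')-(\Phi-\Phi')(f)\leq\frac{2t}{h}\|f-f'\| .\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a finite set $\mathcal N$ such that every $f_\eta$ of the clean dataset lies within $\gamma^2/2$ of a point of $\mathcal N$. In case (i), Lemma~\ref{lem:stable} gives $\|f_\eta-f_{\mathbf 1}\|\leq2q/h\leq\gamma^2/2$, so one point suffices. In case (ii), take a maximal separated subset in Theorem~\ref{thm:cover} with $\delta=\gamma^2/2$. It has at most $3\Lambda^{2400\theta^2/\gamma^4}$ points. It suffices to show that $V_\kappa(D)\leq2\nu|\mathcal N|$.

Index $D'\in\mathcal D_\kappa$ so that it agrees with $D$ at $m-\kappa$ or more indices, and let $\eta\in E_\mu$. Since $rm\geq h+q+\kappa$, this indicator keeps at least $h$ samples of each label in both datasets. Let $(f',b,\rho)$ be a minimizer for $D'$ and $\eta$, and put $g=f'+b$. Since $\kappa\leq h\gamma^2/16$, Lemma~\ref{lem:stable} gives
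\begin{align*}
\|f'-f_\eta\|\leq4\kappa/h\leq\gamma^2/4 .
\end{align*}
Taking the inner product with the unit vector that separates $D$ shows that $2\gamma\leq\|u\|\leq2$ on $\mathcal V_{\mathbf 1}[D]\supset\mathcal V_\eta[D]$. Hence $\gamma\leq1$ and $\|f'\|\geq7\gamma/4$. Lemma~\ref{lem:dual} then gives $\rho>3\gamma^2/2$. Thus some $f_0\in\mathcal N$ satisfies $\|f'-f_0\|\leq3\gamma^2/4<\rho/2$.

Suppose that the $i$-th sample of $D$ has $y_ig(x_i)\leq0$. Every sample $j$ of $D$ with $y_j=y_i$ and $\langle f_0,z_j\rangle\leq\langle f_0,z_i\rangle$ satisfies
\begin{align*}
y_jg(x_j)\leq y_ig(x_i)+2\|f'-f_0\|<\rho .
\end{align*}
Among these samples, at most $\kappa$ have been replaced and at most $q$ have been removed. By Lemma~\ref{lem:dual}, there are at most $h$ others. So $i$ is one of the first $h+q+\kappa$ samples of its label in increasing order of $\langle f_0,z_j\rangle$. This order depends only on $D$ and $f_0$. Each $f_0$ therefore accounts for at most $2(h+q+\kappa)\leq2(2h+q)=2\nu m$ vulnerable samples.
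\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:cover}}
\label{app:cover}
\begin{proof}
For $v\in\mathcal H$ and $y=\pm1$, list the samples of label $y$ in increasing order of $\langle v,z_i\rangle$, breaking ties by index. Let $W_y(v)$ be the first $h+q$ indices. This set does not depend on $\eta$. Given $\eta\in E_\mu$, let $S_y(v)\subset W_y(v)$ be the first $h$ kept indices. Then
\begin{align*}
u(v)=\frac1h\sum_{y=\pm1}\sum_{i\in S_y(v)}z_i
\end{align*}
minimizes $\langle v,\cdot\rangle$ over $\mathcal V_\eta[D]$. Together with \eqref{eqn:projection}, this gives
\begin{align}
\label{eqn:drift}
\langle v-f_\eta,\,u(v)-f_\eta\rangle\leq0,\qquad
\|u(v)-f_\eta\|^2\leq\|u(v)\|^2\leq4 .
\end{align}
Define a set $B_y(v)$, a sign $\sigma$ and a vector $a(v)$ by
\begin{align*}
&B_y=S_y, &&\sigma=+1, &&a=0 &&\text{if }h\leq q,\\
&B_y=W_y\setminus S_y, &&\sigma=-1, &&a=\frac1h\sum_{y}\sum_{i\in W_y}z_i &&\text{if }h>q .
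\end{align*}
In both cases, $|B_y|=\theta h=|W_y|/\Lambda$ and $u=a+(\sigma/h)\sum_y\sum_{i\in B_y}z_i$. Neither $a$ nor $\sigma$ depends on $\eta$.

Starting from $v_0=0$, perform $T=\lceil96/\delta^2\rceil\leq100/\delta^2$ steps. At step $t$, toss a coin that shows heads with probability $\theta^2$. On tails, put $\hat u_t=a(v_{t-1})$. On heads, draw $i_y$ uniformly from $B_y(v_{t-1})$, independently for $y=\pm1$, and put
\begin{align*}
\hat u_t=a(v_{t-1})+\frac{\sigma}{\theta}\,(z_{i_{+1}}+z_{i_{-1}}).
\end{align*}
Then set $v_t=((t-1)v_{t-1}+\hat u_t)/t$. Let $\omega$ be the record of the coins and the drawn indices, and let $P_\eta$ be its distribution. The vector $v_T$ is a function of $\omega$, and this function is the same for all $\eta$.

Given the past, $\hat u_t$ has mean $u(v_{t-1})$ and variance at most $\theta^2(2/\theta)^2=4$. We have $t(v_t-f_\eta)=(t-1)(v_{t-1}-f_\eta)+(\hat u_t-f_\eta)$, so \eqref{eqn:drift} yields
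\begin{align*}
t^2\,\Ebb\|v_t-f_\eta\|^2\leq(t-1)^2\,\Ebb\|v_{t-1}-f_\eta\|^2+8 .
\end{align*}
Thus $\Ebb\|v_T-f_\eta\|^2\leq8/T\leq\delta^2/12$. Let $H(\omega)$ be the number of heads. By two applications of Markov's inequality, the event
\begin{align*}
G_\eta=\{\omega\,:\,\|v_T-f_\eta\|\leq\delta/2,\ H\leq3\theta^2T\}
\end{align*}
satisfies $P_\eta(G_\eta)\geq1/3$.

Let $Q$ be the distribution of $\omega$ when each $i_y$ is drawn uniformly from $W_y(v_{t-1})$ instead. It does not depend on $\eta$, and $P_\eta(\omega)\leq\Lambda^{2H(\omega)}Q(\omega)$ for every $\omega$. Hence $Q(G_\eta)\geq\Lambda^{-6\theta^2T}/3$. The events $G_\eta$ and $G_{\eta'}$ are disjoint whenever $\|f_\eta-f_{\eta'}\|>\delta$. The subset therefore has at most $3\Lambda^{6\theta^2T}$ elements.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one} and of the Lower Bound in Theorem~\ref{thm:cover}}
\label{app:one}
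The assumption implies $\gamma\leq1/100$. Put
\begin{align*}
\chi=\frac qh,\quad s=\frac{\theta^2}{2\cdot10^4\gamma^4}\geq5000,\quad
\ell=\Big\lfloor\frac{s\chi}{\theta}\Big\rfloor,\quad
K=\Big\lceil\frac{2\ell+1}{\chi}\Big\rceil,\quad d=K+\ell .
\end{align*}
These numbers do not depend on $m$. Note that $\chi/\theta=\max\{1,\chi\}$ and $\Lambda=1+\max\{\chi,1/\chi\}$. Since $\ell\geq s\chi/(2\theta)$, both $\ell$ and $\ell/\chi$ are at least $s/2$. It follows that
\begin{align}
\label{eqn:K}
\frac{2\ell}{\chi}\leq K\leq\frac{3\ell}{\chi},\qquad
\frac1{2\gamma^2}\leq\frac s\theta\leq K\leq\frac{3s}{\theta},\qquad d\leq\frac{4\ell}{\theta}.
\end{align}
Below, $I$ and $J$ denote $K$-element subsets of $[d]$. Define
\begin{align*}
u_J=\frac{1_J}{2K}-\frac{1_{[d]}}{2d},\qquad
\beta^2=\|u_J\|^2=\frac{\ell}{4Kd},\qquad
c(I,J)=\frac{\langle u_I,u_J\rangle}{\beta^2}=1-\frac{d\,|I\setminus J|}{K\ell}.
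\end{align*}
By \eqref{eqn:K}, $\beta^2\geq\theta^2/(48s)$, and so $\beta\geq20\gamma^2$.

Call $I$ and $J$ \emph{close} if $c(I,J)>c_*$, where $c_*=1/\sqrt3$. Since $c(I,J)$ is rational, it never equals $c_*$. Let $\mathcal J$ be a maximal family in which no two distinct members are close, and put $N=|\mathcal J|$. Every $I$ is close to at least one member of $\mathcal J$. We bound $N$ by the usual volume argument for codes.

\begin{lemma}
\label{lem:code}
We have $N\geq\Lambda^{s/102}$.
\end{lemma}
\begin{proof}
Put $j=\min\{K,\ell\}\geq s/2$ and $p=j/d\leq1/2$. Fix $J$, and let $I$ be uniformly random. If they are close, then $|I\setminus J|<K\ell/(2d)=j(1-p)/2$. After taking complements if $\ell<K$, this means that a random $j$-subset of $[d]$ meets a fixed $j$-subset in more than $j(1+p)/2$ elements. By Hoeffding's inequality for sampling without replacement \cite{hoeffding63}, the probability is at most $e^{-j\Delta}$, where $\Delta$ is the Kullback--Leibler divergence of the Bernoulli distribution with mean $(1+p)/2$ from the one with mean $p$. We have
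\begin{align*}
\Delta\geq\max\Big\{\frac{(1-p)^2}{2},\ \frac12\log\frac1p-\log2\Big\}\geq\frac1{17}\log\frac1p .
\end{align*}
The first term is Pinsker's inequality and is used for $p\geq1/8$. The second follows by bounding the binary entropy by $\log2$ and is used for $p\leq1/8$. A union bound over $\mathcal J$ gives $N\geq p^{-j/17}$. By \eqref{eqn:K}, $1/p=1+\max\{K/\ell,\ell/K\}\geq\max\{2,\Lambda/3\}$. Hence $p^{-3}\geq\Lambda$ and $N\geq\Lambda^{j/51}$.
\end{proof}

\paragraph{The dataset.}
Define two multiplicities by
\begin{align*}
w=\min\Big\{\frac{q}{4\ell+2},\ \frac{(1/2-2\nu)m}{N}\Big\},\qquad n=\frac{q-2w}{\ell}.
\end{align*}
The numbers $m/2,h,q,w,n$ are fixed positive rational multiples of $m$. Choose $m_0$ so that they are integers at $m=m_0$. The definitions and \eqref{eqn:K} give
\begin{align}
\label{eqn:counts}
q=\ell n+2w,\qquad \frac n2\geq\frac{q}{2\ell+1}\geq\max\Big\{2w,\frac hK\Big\},\qquad dn\leq3h+q-2w .
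\end{align}
Fix $J_0\in\mathcal J$. Put $\lambda_{J_0}=\gamma^2$, and $\lambda_J=6\gamma^2$ for the other $J\in\mathcal J$. Let
\begin{align*}
\rho_0=2\gamma^2+\frac1{8K}\leq\frac94\gamma^2,\qquad b_0=2\gamma^2-\frac1{8K}>0 .
\end{align*}
In $\Rbb\times\Rbb^d$, define the \emph{sites} $a_0=(-2\gamma,0)$ and $a_l=(0,e_l/2)$ for $l\in[d]$, and the \emph{targets}
\begin{align*}
x_J^\pm=\Big(\frac{\pm(\rho_0+\lambda_Jc_*)-b_0}{2\gamma},\ \mp\frac{\lambda_J}{\beta^2}u_J\Big),\qquad J\in\mathcal J .
\end{align*}
The dataset $D_0$ has $m/2$ samples of each label.
\begin{itemize}
\item The positive samples are $n$ copies of each $a_l$ with $l\in[d]$, and $w$ copies of each $x_J^+$. The remaining ones are copies of $(\gamma,0)$, called \emph{fillers}.
\item The negative samples are $w$ copies of each $x_J^-$. The remaining ones are copies of $a_0$, called \emph{anchors}.
\end{itemize}
The number of anchors is $M=m/2-Nw\geq2\nu m=4h+2q$. By \eqref{eqn:counts}, there are $M-dn\geq h+q+2$ fillers. For $J\in\mathcal J$, let $D_J$ be obtained from $D_0$ by replacing one filler with the positive sample
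\begin{align*}
o_J=\frac1K\sum_{l\in J}a_l ,
\end{align*}
called the \emph{pivot}. The clean dataset is $D=D_{J_0}$. Each $D_J$ is obtained from it by moving the pivot within the convex hull of $a_1,\ldots,a_d$.

Every input other than a site has first coordinate of modulus at most $4\gamma$, and its remaining coordinates have norm at most $0.3$. So all inputs lie in the unit ball. The first coordinate is non-negative on the positive samples and at most $-2\gamma$ on the negative ones. Hence all these datasets have margin $\gamma$.

\paragraph{The optimal solutions.}
For any $I$, put
\begin{align*}
f_I=\frac1K\sum_{l\in I}a_l-a_0=\Big(2\gamma,\frac{1_I}{2K}\Big),\qquad g_I(x)=\langle f_I,x\rangle+b_0 .
\end{align*}
Then $\|f_I\|^2=2\rho_0$, and the margins under $g_I$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
sample & margin\\ \hline
anchor, or $a_l$ with $l\in I$ & $\rho_0$\\
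$a_l$ with $l\in[d]\setminus I$ & $b_0<\rho_0$\\
filler & $2\gamma^2+b_0>\rho_0$\\
target $x_J^\pm$ & $\rho_0+\lambda_J(c_*-c(I,J))$\\
pivot $o_J$ & $\rho_0-|J\setminus I|/(4K^2)$\\ \hline
\end{tabular}
\end{center}
A \emph{violator} of $I$ is a sample whose margin under $g_I$ is less than $\rho_0$. In $D_0$, the violators are $\ell n$ copies of sites, together with $2w$ targets for each member of $\mathcal J$ that is close to $I$. So every $I$ has at least $q$ violators, and the members of $\mathcal J$ have exactly $q$. In $D_J$, the pivot is one more violator for every $I\neq J$.

\begin{lemma}
\label{lem:opt}
For each of the datasets $D_0$ and $D_J$, every $\eta\in E_\mu$ satisfies $\|f_\eta\|^2\leq2\rho_0$. Equality holds if and only if $\eta$ removes exactly the violators of some $I$, and then $f_\eta=f_I$.
\end{lemma}
\begin{proof}
Let $n_l\leq n$ be the number of kept copies of $a_l$. By \eqref{eqn:counts}, $\sum_{l\in[d]}n_l\geq dn-q\geq(K-1/2)n$. We claim that
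\begin{align*}
\sum_{l\in[d]}\min\{n_l,h/K\}\geq h .
\end{align*}
Let $j$ be the number of $l$ with $n_l\geq h/K$. The claim is clear if $j\geq K$. Otherwise the remaining $n_l$ sum to at least $(K-j-1/2)n\geq(K-j)n/2\geq(K-j)h/K$, and the claim follows.

Hence there is a probability vector $\pi$ with $\pi_l\leq\min\{n_l/h,1/K\}$. At least $h$ anchors are kept, so $u=\sum_l\pi_la_l-a_0$ belongs to $\mathcal V_\eta$. Thus
\begin{align*}
\|f_\eta\|^2\leq\|u\|^2=4\gamma^2+\frac{\|\pi\|^2}{4}\leq4\gamma^2+\frac1{4K}=2\rho_0 .
\end{align*}
For any $I$ and any feasible weights $\alpha_i$, the bias cancels and we have
\begin{align}
\label{eqn:average}
\Big\langle f_I,\sum_i\alpha_iz_i\Big\rangle=\sum_i\alpha_i\,y_ig_I(x_i).
\end{align}
Suppose that $\|f_\eta\|^2=2\rho_0$. Then $\pi=1_I/K$ for some $I$, and $f_\eta=u=f_I$. This representation puts weight only on samples of margin $\rho_0$. If a violator of $I$ were kept, we could shift a little weight to it from a sample of the same label. By \eqref{eqn:average}, this would contradict \eqref{eqn:projection}. So all violators are removed. There are at least $q$ of them, so nothing else is removed.

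Conversely, suppose that $\eta$ removes exactly the violators of $I$. Then $f_I\in\mathcal V_\eta$, because $Kn\geq2h$. The right-hand side of \eqref{eqn:average} is at least $2\rho_0=\|f_I\|^2$ on $\mathcal V_\eta$, so $f_\eta=f_I$ by \eqref{eqn:projection}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
In $D_J$, only $I=J$ has at most $q$ violators. By Lemmas~\ref{lem:dual} and~\ref{lem:opt}, the optimal indicator is unique and gives $f_J$. For each label, the smallest margin of a kept sample under $g_J$ is $\rho_0$, and more than $h$ samples attain it. The counting conditions in Lemma~\ref{lem:dual} therefore force $(b,\rho)=(b_0,\rho_0)$. So $g_J$ is the unique optimal decision function for $D_J$.

The table shows that $g_{J_0}$ has positive margins on all of $D$, which proves (i). For $J\neq J_0$, the margin of $x_J^\pm$ under $g_J$ is at most $(9/4-6(1-c_*))\gamma^2<0$. Hence
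\begin{align*}
V_1(D)\geq2w(N-1)/m .
\end{align*}
If $w=(1/2-2\nu)m/N$, the right-hand side equals $1-4\nu-2w/m\geq1-5\nu$. Otherwise it equals $\mu(N-1)/(2\ell+1)$. We have $\mu/\nu=\chi/(\chi+2)\geq\theta/3$, $2\ell+1\leq3s\chi/\theta$ and $\chi/\theta^2\leq\Lambda$. Moreover, $18s\leq2^{s/250}$ for $s\geq5000$. Lemma~\ref{lem:code} now gives
\begin{align*}
\frac{\mu(N-1)}{2\ell+1}\geq\frac{\nu N}{18s\Lambda}\geq\nu\Lambda^{s/102-s/250-1}\geq\nu\Lambda^{s/200},
\end{align*}
which proves \eqref{eqn:lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cover}]
Take $\gamma^2=\delta/18$, so that $\theta\geq10^4\gamma^2$. By Lemma~\ref{lem:opt}, every $f_J$ with $J\in\mathcal J$ is a global optimum for $D_0$. Distinct members satisfy $\|f_I-f_J\|^2>2\beta^2(1-c_*)>\delta^2$. Their number is $N\geq\Lambda^{s/102}\geq\Lambda^{\theta^2/(10^4\delta^2)}$.
\end{proof}

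\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}
\begin{proof}
The table of margins and the proof of Lemma~\ref{lem:opt} evaluate the kernel only when one of its arguments is a site. We move the inputs so that these values are preserved.

\emph{Embedding.} Let $R=\sqrt{\log(5/4)}>0.47$ and $R_0=\sqrt{\log(1+4\gamma^2)}\geq1.9\gamma$. For an input $x=(x^{(0)},\ldots,x^{(d)})$ of the previous construction, define
\begin{align*}
\Psi(x)=\Big(-\frac{\log(1-2\gamma x^{(0)})}{R_0},\ \frac{\log(1+x^{(1)}/2)}{R},\ \ldots,\ \frac{\log(1+x^{(d)}/2)}{R}\Big).
\end{align*}
Then $\Psi(a_0)=(-R_0,0)$ and $\Psi(a_l)=(0,Re_l)$ for $l\in[d]$. Since $|\log(1+t)|\leq|t|/0.85$ for $|t|\leq0.15$, every other input has $\|\Psi(x)\|<0.4$. Append one coordinate to $\Psi$. It is zero for the sites, and for all other inputs it raises the norm to $R$. The kernel
\begin{align*}
k_0(x,x')=\exp\langle\Psi(x),\Psi(x')\rangle-1
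\end{align*}
is positive semidefinite by its power series, and $k_0(a_l,x)=\langle a_l,x\rangle$ for $l=0,\ldots,d$. So the table and Lemma~\ref{lem:opt} hold for $k_0$.

Only the anchors now have norm less than $R$. Give each anchor a further coordinate of its own, with value $\sqrt{R^2-R_0^2}$. The resulting inputs $\hat x_i$ all have norm $R$, and their Gaussian kernel satisfies
\begin{align*}
\frac54\,k(\hat x_i,\hat x_j)=1+k_0(x_i,x_j)+\zeta\cdot1\{i=j\text{ is an anchor}\},\qquad \zeta=\frac14-4\gamma^2 .
\end{align*}
The factor $5/4$ only rescales the decision function. The constant $1$ has no effect, because $\sum_i\alpha_iy_i=0$ in $\mathcal V_\eta$. We drop both, and show that the diagonal term does not change the optimal indicator when $m$ is large.

\emph{Indicators that keep all anchors.} Repeat the proof of Lemma~\ref{lem:opt}, with $a_0$ replaced by the mean of the $M$ anchor features. Both $\|u\|^2$ and $\|f_I\|^2$ increase by $\zeta/M$. The value $\langle f_I,z_i\rangle$ increases by $\zeta/M$ for the anchors and is unchanged for the other samples. Increase both $\rho_0$ and $b_0$ by $\zeta/(2M)$. The difference between a margin and the threshold is then unchanged, except at the negative targets, where it decreases by $\zeta/M$. At a target the old difference is $\lambda_J(c_*-c(I,J))$, which is non-zero and independent of $m$. For large $m$, the violators and the signs of the margins under the $g_J$ used in Theorem~\ref{thm:one} are therefore the same as before. Among these indicators for $D_J$, the largest value of $\|f_\eta\|^2$ is $2\rho_0+\zeta/M$, where $\rho_0$ has its original value. It is attained only by removing the violators of $J$.

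\emph{Indicators that remove $j\geq1$ anchors.} First consider $D_0$ of size $m_0$ with the kernel $k_0$. The definition of $\mathcal V_\eta$ makes sense for $\eta\in\operatorname{conv}E_\mu$, and $F(\eta)=\min_{u\in\mathcal V_\eta}\|u\|^2$ is convex in $\eta$. Anchors are never violators. By Lemma~\ref{lem:opt}, $F(\eta)<2\rho_0$ whenever $\eta\in E_\mu$ removes an anchor. Since $E_\mu$ is finite, there is a $c_0>0$ with
\begin{align*}
F(\eta)\leq2\rho_0-c_0\sum_{i\text{ anchor}}(1-\eta_i)
\end{align*}
on $E_\mu$. By convexity, this also holds on $\operatorname{conv}E_\mu$.

The dataset $D_0$ of size $m$ consists of $m/m_0$ copies of the one of size $m_0$. Averaging an indicator over the copies gives a point of this convex hull with the same set $\mathcal V_\eta$. So an indicator that removes $j$ anchors has value at most $2\rho_0-c_0m_0j/m$ for $k_0$. The same bound holds for $D_J$: at least $h$ fillers are kept, and hence $\mathcal V_\eta[D_J]\supset\mathcal V_\eta[D_0]$.

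Take weights that attain the minimum for $k_0$, and spread the anchor weight evenly over the kept anchors. The diagonal term then adds at most $\zeta/(M-j)\leq\zeta/M+j/h^2$. Therefore
\begin{align*}
\|f_\eta\|^2\leq2\rho_0+\frac{\zeta}{M}-j\Big(\frac{c_0m_0}{m}-\frac1{h^2}\Big).
\end{align*}
Since $h$ is proportional to $m$, such an indicator is not optimal for large $m$. Statements (i) and (ii) now follow as in the proof of Theorem~\ref{thm:one}.

\emph{Margin.} The function $x\mapsto x^{(0)}e^{-\|x\|^2/2}$ has norm one in the Gaussian RKHS \cite{steinwart06}. On our inputs it equals $\sqrt{4/5}\,\hat x^{(0)}$. This is non-negative on the positive samples and at most $-\sqrt{4/5}\,R_0\leq-\gamma$ on the negative ones. So the datasets have margin $\gamma/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\label{app:many}
\begin{proof}
We have $\kappa=\lceil384\gamma^2h\rceil\leq h$. In $\Rbb\times\Rbb^m$, take $q$ positive \emph{decoys} at $(\gamma,0)$, and $2h+q$ \emph{anchors} of each label $y$ at $(3\gamma y,0)$. Complete each label to $m/2$ samples with \emph{targets} $x_i=y_i(3\gamma,e_i/2)$. The dataset has margin $\gamma$, and at most $3\nu m$ samples are not targets.

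Fix a target $i$. Replace it and $\kappa-1$ positive anchors by $\kappa$ positive outliers at $(2\gamma,-e_i/8)$. Every indicator then keeps more than $h$ anchors of each label. Put
\begin{align*}
t=\frac{384\gamma^2}{1+64\gamma^2}\leq\frac\kappa h,\qquad a=(6-t)\gamma,\qquad
f=(a,-te_i/8)=a\,(1,-8\gamma e_i).
\end{align*}
Let $\eta$ remove exactly the decoys. Then $f\in\mathcal V_\eta$: spread weight $t$ over the outliers, $1-t$ over the positive anchors, and $1$ over the negative anchors. Every kept sample has $\langle f,z_j\rangle=3\gamma a$. Hence $f=f_\eta$ by \eqref{eqn:projection}, and Lemma~\ref{lem:dual} gives $b=0$.

Any other indicator keeps a decoy, and it keeps at least $\kappa$ of the $q+\kappa$ decoys and outliers. Spread the weight $t$ evenly over $\kappa$ of these, chosen so that the fraction $p$ of decoys is positive. This gives the feasible point $(a-pt\gamma,-(1-p)te_i/8)$, whose norm is smaller than $\|f\|$. So $\eta$ is the unique optimal indicator. The margin of the target $i$ is $3\gamma a-4\gamma a<0$.
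\end{proof}

\subsection{Proof of Corollary~\ref{cor:phase}}
\label{app:phase}
\begin{proof}
The upper bound $192(\nu-\mu)\gamma^2$ follows from Theorem~\ref{thm:many}.

Let $\gamma\geq12\gamma_c$ and $\kappa=\lfloor(\nu-\mu)\gamma^2m/32\rfloor$. If $\theta\leq\gamma^2/4$, then Theorem~\ref{thm:upper}(i) gives $V_\kappa<1/2$. Otherwise the minimum in the definition of $\gamma_c$ is at most $\gamma^4/(12^4\theta^2)<1/1296$. It is then attained by its second term. So $\nu<2^{-1296}$ and $\Lambda^{2400\theta^2/\gamma^4}\leq\nu^{-2400/12^4}\leq\nu^{-1/2}$. Theorem~\ref{thm:upper}(ii) gives $V_\kappa\leq6\sqrt\nu<1/2$.

If $\gamma\leq\gamma_c/100$, then $\theta\geq10^4\gamma^2$ and $\theta^2\gamma^{-4}\log\Lambda\geq10^8\log(1/\nu)$. Theorem~\ref{thm:one} gives $V_1(D)\geq1-5\nu\geq1/2$ for arbitrarily large $m$. Hence $\varepsilon^*_{\rm pr}(D)=0$ for these datasets.
\end{proof}

\end{document}
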